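# RELAY: A Square-Root Law for Communication in Decentralized Bilevel Learning with Similar Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized bilevel learning lets $m$ agents train a shared outer model while each keeps its own inner variable. The INTERACT algorithm of Liu et al. reaches an $\epsilon$-stationary point in $O(1/\epsilon)$ communication rounds. In single-level learning, this cost drops to $O(\delta/\epsilon)$ when the curvatures of the agents' losses differ by at most $\delta$. We determine how much of that saving survives in the bilevel problem when each agent receives a bounded number of vectors per round. i) We prove that every randomized algorithm needs $\tilde\Omega(\min\{\sqrt\delta,m\delta\}/\epsilon)$ rounds, even with identical outer functions and quadratic inner functions. If all agents receive the same message, as in exact averaging, the bound rises to $\tilde\Omega(\min\{1,m\delta\}/\epsilon)$. ii) We match both bounds up to logarithmic factors. The $\sqrt\delta$ rate is attained by a peer-to-peer algorithm called RELAY. For $m\ge1/\delta$, similarity thus saves a factor $\sqrt\delta$ with peer-to-peer messages and essentially nothing with exact averaging.

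## 1 Introduction

Multi-agent meta-learning and precision-recall optimization share a bilevel structure. A common model is learned over a network, and each agent adapts it by solving a private inner problem. Liu, Zhang, Khanduri, Lu and Liu [1] formulated this problem and gave two algorithms, INTERACT and SVR-INTERACT, that use $O(1/\epsilon)$ rounds. Both exchange only outer-level vectors.

This rate is optimal for unrelated agents [5]. However, agents usually collaborate because their tasks are related. For single-level problems the benefit is well understood. One agent adds an averaged gradient correction to its own loss and takes about $1/\delta$ steps without communicating. It is natural to ask whether the guarantee of [1] can be improved in the same way.

Two difficulties arise. First, a correction to an inner problem passes through a nonlinear outer function, so corrections from different agents cannot be averaged. Second, this observation does not give a lower bound, because an agent could download the corrections of a few random peers and reuse them. A hard instance must defeat every such sample. Our contributions are as follows.

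- We prove a lower bound for every bandwidth. If each agent receives $B$ bits per model coordinate per round, then
$$\tilde\Omega\Big(\big(\delta+\min\{\sqrt{\delta/B},\,m\delta/B\}\big)/\epsilon\Big)$$
rounds are necessary on any topology. Messages and queries are arbitrary, with no linear-span restriction.
- We match this bound when any two agents can exchange messages. In RELAY, agents collect different samples of corrections in parallel and then take turns updating the model.
- We obtain two polynomial separations at equal bandwidth. Peer-to-peer messages are more powerful than exact averaging. Local inner problems need more communication than one shared inner problem, although they can be solved without communicating.

Section 2 discusses related work, and Section 3 sets up the model. Sections 4 and 5 present the lower bounds and RELAY. Section 6 concludes, and the Appendix proves the supporting lemmas.

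## 2 Related Work

**Table 1.** Rounds for $\delta$-similar agents, each receiving $\tilde O(1)$ vectors per round.

| Problem | Messages | Rounds |
|---|---|---|
| Single-level [8] | common | $O(\delta/\epsilon)$ |
| Local inner problems, INTERACT [1] | gossip | $O(1/\epsilon)$ |
| Shared inner problem (Remark 2) | common | $\tilde O(\delta/\epsilon)$ |
| **Local inner problems (this paper)** | common | $\tilde\Theta(\min\{1,m\delta\}/\epsilon)$ |
| **Local inner problems (this paper)** | peer-to-peer | $\tilde\Theta(\min\{\sqrt\delta,m\delta\}/\epsilon)$ |

**1) Bilevel Optimization Approaches:** Our regularity assumptions follow [1, 2]. Dagréou et al. [3] study finite-sum bilevel complexity, and we use their description of the hypergradient by three coupled equations. The lower bound of Peng et al. [4] shows that the $\sqrt n/\epsilon$ sample rate of [1] is optimal for one agent with $n$ samples. These results do not address communication between similar agents.

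**2) Decentralized Learning under Similarity:** Gradient corrections go back to DANE [6], and Arjevani and Shamir [7] proved convex lower bounds. The closest work is that of Patel et al. [8], who establish the nonconvex single-level rate $\delta/\epsilon$, with a matching lower bound for zero-respecting algorithms. Recent work treats capped participation [9], asynchronous computation [10] and bandwidth-limited networks [11], all for single-level objectives. To our knowledge, the best bounds available for our problem were $\Omega(\delta/\epsilon)$ and $O(1/\epsilon)$. Our bandwidth model resembles the node-capacitated clique [12].

**3) Proof Techniques:** We take hidden chains, random embeddings and soft projections from Carmon et al. [13], tail cutoffs from Arjevani et al. [14], and smoothing by inf-convolution from Guzmán and Nemirovski [15]. The idea that an iterate can record the samples that produced it appears in adaptive data analysis [16] and in generalization lower bounds [17]. Our counting argument is a variant of the one for the index problem [18]. RELAY combines SPIDER [19] with multilevel Monte Carlo [20].

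## 3 System Model and Problem Formulation

**1) Network Formulation:** As in [1], $m\ge2$ agents solve
$$\min_{x\in\mathbb R^{d_1}}\ \ell(x)=\frac1m\sum_{i=1}^m\ell_i(x),\qquad \ell_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g_i(x,y).$$
An output $\{x_i,y_i\}$ with mean outer variable $\bar x$ is *$\epsilon$-stationary* if
$$\frac1m\sum_i\|x_i-\bar x\|^2+\sum_i\|y_i-y_i^*(x_i)\|^2+\|\nabla\ell(\bar x)\|^2\le\epsilon .$$
An oracle call by agent $i$ returns $f_i,\nabla f_i,g_i,\nabla g_i,\nabla^2g_i$ at a point of its choice. We count only rounds, so the finite-sum structure plays no role.

**Definition 1 (Algorithm with Bandwidth $B$).** Let $B,Q\ge1$ be integers. The agents share a random seed. In each round, every agent makes at most $Q$ adaptive oracle calls and then receives a string of $B(d_1+d_2)$ bits. This string may be any function of everything that all agents have seen. Outputs are produced after the last round. The budget $Q$ may depend on every parameter except the dimensions.

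**Definition 2 (Common-Message Algorithm).** An algorithm is *common-message* if, in each round, all agents receive the same string.

Fixed-precision INTERACT has $B=O(1)$, since an agent uses only two weighted averages per round. With the exact averaging matrix, it is a common-message algorithm.

**2) Technical Assumptions:** Fix $L\ge2$, $\Delta>0$ and $\delta\in(0,1]$.

**Assumption 1.** Each $g_i(x,\cdot)$ is $(1/L)$-strongly convex. The maps $\nabla f_i,\nabla g_i,\nabla^2_{xy}g_i,\nabla^2_{yy}g_i$ are $L$-Lipschitz. The norms $\|\nabla_yf_i\|$, $\|\nabla f_i(0,0)\|$ and $\|\nabla_yg_i(0,0)\|$ are at most $L$. Finally, $\ell(0)-\inf\ell\le\Delta$.

**Assumption 2 (Similarity).** For all $i,j$, the maps $\nabla(f_i-f_j)$, $\nabla(g_i-g_j)$, $\nabla^2_{xy}(g_i-g_j)$ and $\nabla^2_{yy}(g_i-g_j)$ are $\delta$-Lipschitz.

Logarithms are to base two. Tildes hide powers of logarithms of $m$, $1/\delta$, $1/\epsilon$ and $\Delta/\epsilon$. The positive constants $c,C$ may change from line to line. They are universal in Section 4 and depend only on $L$ in Section 5. Throughout, we assume
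$$\epsilon\le c\min\{1,\delta^2\Delta/\log m\}.\tag{1}$$

**3) Motivating Examples:** In meta-learning, Assumption 2 says that the tasks have nearly the same curvature. The precision-recall example of [1] has inner functions $\frac12\|y\|^2-\langle y,\phi_i(x)\rangle$. Our hard instance has inner functions of this form with linear $\phi_i$.

## 4 The Lower Bounds

### 4.1 Instance Description

All agents share an outer function that contains a long hidden chain. Passing one stage of the chain requires a *key*, which is the current inner solution of some agent. The chain records each key used and refuses it for the next $\lfloor m/2\rfloor$ stages. Whenever $x$ travels a distance of order $1/\delta$ in a new hidden direction, all keys change.

Fix integers $S,q\ge1$ and a power of two $D\ge4$. Let $p=\lfloor m/2\rfloor$ and $h=\lceil\log m\rceil$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[\frac34,\infty)$.

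**1) The chain space.** The space $\mathcal H$ is the orthogonal sum of a sequence of *levels*. Level $a$ has its own coordinates, an inner product $\langle\cdot,\cdot\rangle_a$, and a radius $\tau_a$. The levels form $S$ consecutive *segments*. Each segment consists of the following, in order:

- A *ramp* of scalar levels with radii $1,2,4,\dots,D$. The last of these is the *long* level.
- A scalar *root* level, whose coordinate is indexed by the empty word.
- *Stages* $s=1,\dots,q$. Stage $s$ has $h+1$ levels, each with coordinates indexed by the words in $[m]^s$. Their squared norms are
$$\sum_{w\in[m]^{s-1}}\Big[\sum_{j=1}^mb(wj)^2+\theta\Big(\sum_{j=1}^mb(wj)\Big)^2\Big],\qquad\theta=1,\tfrac12,\dots,2^{-h}\ \text{ in this order}.\tag{2}$$

Scalar levels carry the usual inner product. The root and stage levels have radius one and form the *body* of the segment. The first level of a stage is an *entry*. A level is *ordinary* if it is neither an entry nor the first level of a segment. An ordinary level has the same coordinates as its predecessor.

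For $b\in\mathcal H$, write $b_a$ for its part in level $a$. For segment $\sigma$, write $t_\sigma$ for the first ramp coordinate, $b_{\mathrm{body}(\sigma)}$ for the body, and $b_{\mathrm{end}(\sigma)}$ for the last level. Set $t_{S+1}=0$. Inequalities between vectors are coordinatewise. Gradients, adjoints and projections refer to the inner product of $\mathcal H$. Let $\Pi$ be the projection onto
$$\mathcal B=\{b\ge0:\ \|b_a\|\le\tau_a\text{ for all }a\}.$$

The weights in (2) serve two purposes. At $\theta=1$, the directions supplied by different agents are correlated, so their average is long. At $\theta\le1/m$, the norm is nearly Euclidean, so the next stage can distinguish the words. Each intermediate level loses only a factor $\sqrt2$.

**2) The potentials.** Define
$$P(b)=t_1+2\sum_a\frac{\|b_a\|^2}{\tau_a}+\sum_{a\text{ ordinary}}\frac{\langle b_{a-1},b_a\rangle_a}{\tau_{a-1}}+\sum_{\sigma=1}^S\Big[t_{\sigma+1}\|b_{\mathrm{end}(\sigma)}\|^2+t_\sigma\,\psi\big(\|b_{\mathrm{body}(\sigma)}\|^2+t_{\sigma+1}^2\big)\Big].$$
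Let $T_j$ be the linear map that sends the basis vector of a word $w$ to that of $wj$ if $j$ is not among the last $p$ letters of $w$, and to zero otherwise. For an entry $a$, let $N_a$ be the sum of $\|b_{a'}\|^2$ over the levels $a'\ge a$ of the same segment. Put
$$E_{\sigma,j}(b)=\sum_{a\text{ entry of segment }\sigma}\big(1-\psi(N_a)\big)\langle T_jb_{a-1},b_a\rangle_a,$$
$$V_\emptyset=P+2\|\psi'\|_\infty\sum_\sigma\|b_{\mathrm{body}(\sigma)}\|^2,\qquad V_{\sigma,j}=V_\emptyset+E_{\sigma,j}.$$
A *label* $\iota$ is either $\emptyset$ or a pair $(\sigma,j)$.

**3) The random data.** Let $x=(x',x'')\in\mathbb R^d\times\mathbb R^d$ and $y\in\mathbb R^d$. Draw the following independently:

- Distinct, uniformly random indices $\pi_1,\dots,\pi_S\in[d]$.
- A Haar-distributed linear isometry from the sum of all non-long levels into the $x''$-space.
- Matrices $A_1,\dots,A_m\in\mathbb R^{d\times d}$ with independent uniform entries $\pm d^{-1/2}$.

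Extend the isometry to $U:\mathcal H\to\mathbb R^{2d}$ by sending the long coordinate of segment $\sigma$ to $(e_{\pi_\sigma},0)$. The keys are
$$z_{\sigma,j}=A_j(e_{\pi_1}+\dots+e_{\pi_\sigma}).$$

Call the matrices *regular* if every $\|A_j\|\le3$ and any two of their $md$ columns have inner product at most $1/(4S^2)$ in absolute value. This has probability $1-o(1)$ as $d\to\infty$, by Hoeffding's inequality and because $\|A_j\|\to2$ in probability [21]. The difference of two keys is a signed sum of at most $2S$ distinct columns. For regular matrices, distinct keys are therefore at distance at least one.

**4) The functions.** Let $\Lambda$ be a sufficiently large universal constant. Set $R=1+\max_{\mathcal B}\|b\|$ and $\eta=1/(16\Lambda\|\mathbf 1\|)$, where $\mathbf 1\in\mathcal H$ has all coordinates equal to one.

Let $\rho(x)=R\rho_0(\|x\|/R)\,x/\|x\|$. Here $\rho_0$ is a fixed smooth concave function that is the identity on $[0,1]$ and constant on $[2,\infty)$. Thus $\rho$ is the identity on the ball of radius $R$, $\|\rho\|\le2R$, $\|\nabla\rho\|\le1$, and $\nabla\rho$ is $(C/R)$-Lipschitz. With $\zeta(x)=U^*\rho(x)-\eta\mathbf 1$, define
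$$H_\iota(x)=\frac\Lambda2\|x\|^2-\max_{b\in\mathcal B}\Big\{V_\iota(b)+\Lambda\langle\zeta(x),b\rangle-\frac\Lambda2\|b\|^2\Big\}.\tag{3}$$
Before rescaling, the instance is
$$f_i(x,y)=f(x,y)=H_\emptyset(x)+\sum_{\sigma,j}\Big(1-\psi\big(4\|y-z_{\sigma,j}\|^2\big)\Big)\big(H_{\sigma,j}(x)-H_\emptyset(x)\big),\tag{4}$$
$$g_i(x,y)=\tfrac12\|y\|^2-D^{-1}\langle y,A_ix'\rangle,\qquad\text{so that}\quad y_i^*(x)=A_ix'/D.$$

A query $(x,y)$ *hits* $(\sigma,j)$ if $\|y-z_{\sigma,j}\|\le0.45$. If it does not, the corresponding term of (4) vanishes near the query. For regular matrices, a query hits at most one key.

### 4.2 Lower-Bound Results

**1) Supporting Lemmas:** Write $\partial_v$ for the directional derivative along $v$.

**Lemma 1 (Potentials).** On $\mathcal B$, the following hold.

a) $0\le V_\iota\le CS(D+qh)$, $\ \|\nabla^2V_\iota\|\le C$, and $|E_{\sigma,j}|+\|\nabla E_{\sigma,j}\|\le C$.

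b) If $v\ge0$, every term of $P$ has a nonnegative derivative along $v$. Moreover, $\partial_vV_\emptyset\ge\partial_vP$ and
$$\partial_vV_{\sigma,j}\ge\partial_vP+\sum_{a\text{ entry of segment }\sigma}\big(1-\psi(N_a)\big)\langle T_jb_{a-1},v_a\rangle_a .$$

**Lemma 2 (Regularity).** The maximizer $b^\iota(x)$ in (3) is the unique fixed point of the $\frac12$-contraction
$$b\mapsto\Pi\big(\zeta(x)+\Lambda^{-1}\nabla V_\iota(b)\big).\tag{5}$$
We have $\nabla H_\iota=\Lambda(x-\nabla\rho(x)^\top Ub^\iota)$ and $\|b^\iota-b^\emptyset\|\le C/\Lambda$, with $C$ independent of $\Lambda$. There is a universal $C_0\ge1$ such that, for regular matrices, $\nabla f$ is $C_0$-Lipschitz and
$$\|\nabla_yf\|\le C_0,\qquad\|\nabla f(0,0)\|\le C_0,\qquad\ell(0)-\inf\ell\le C_0S(D+qh).$$

**Lemma 3 (Large Gradient).** Suppose the matrices are regular and $D\ge48C_0$. If $b^\emptyset(x)$ vanishes on the last level of $\mathcal H$, then $\|\nabla\ell(x)\|\ge1/16$.

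Let $\mathcal W$ be a nonempty, prefix-closed family of words of length less than $q$. Let $\mathcal K=\mathcal K(\sigma,\mathcal W)$ consist of all coordinates up to and including the root of segment $\sigma$, together with the stage coordinates of segment $\sigma$ whose words lie in $\mathcal W$. Define $H_\iota^{\mathcal K}$ by restricting the maximum in (3) to vectors supported on $\mathcal K$. Since
$$\langle\zeta(x),b\rangle=\langle\rho(x),Ub\rangle-\eta\langle\mathbf 1,b\rangle,$$
this function depends on $U$ only through its restriction $U|_{\mathcal K}$ to the span of these coordinates.

**Lemma 4 (Confinement).** Suppose that $\iota=\emptyset$, or that $\iota$ belongs to a segment before $\sigma$, or that $\iota=(\sigma,j)$ and $T_j$ sends each word of $\mathcal W$ into $\mathcal W$ or to zero. If $\zeta(x)$ is negative on every coordinate outside $\mathcal K$, then $b^\iota(x)$ is supported on $\mathcal K$, and $H_\iota=H_\iota^{\mathcal K}$ near $x$.

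**2) Main Theorem:**

**Theorem 1.** Assume (1) and fix $B$ and $Q$. The following holds in all sufficiently large dimensions with $d_1=2d_2$. Consider either

a) an algorithm with bandwidth $B$ that uses at most
$$\frac{c\Delta}{\epsilon\log m}\Big(\delta+\min\Big\{\sqrt{\frac\delta B},\ \frac{m\delta}B\Big\}\Big)\quad\text{rounds, or}$$

b) a common-message algorithm with bandwidth $B$ that uses at most
$$\frac{c\Delta}{\epsilon B\log m}\min\{1,m\delta\}\quad\text{rounds.}$$

Then there is an instance satisfying Assumptions 1 and 2 on which $\|\nabla\ell(\bar x)\|^2\ge4\epsilon$ with probability at least $0.9$. Its outer functions are identical and its inner functions are quadratic.

**Remark 1.** The theorem also excludes guarantees in expectation. It allows inner variables, Hessian sketches or any coded combination of them to be transmitted, and it holds even if each agent knows its own inner function completely.

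### 4.3 Proof of the Lower-Bound Results

*Step 1) Parameters:* Let $D$ be the least power of two that is at least $48C_0/\delta$. Let $S=\lfloor c_1\delta\Delta/(\epsilon\log m)\rfloor$ for a small universal $c_1$. By (1), $S\ge1$. We allot $r$ rounds to each segment and put $k=1+18(r-1)B$, where
$$\text{case (a):}\qquad r=1+\Big\lfloor\tfrac1{72}\min\{(\delta B)^{-1/2},\,m/B\}\Big\rfloor,\qquad q=rk+1;$$
$$\text{case (b):}\qquad r=\Big\lfloor\frac{\min\{1/\delta,m\}}{200B}\Big\rfloor,\qquad q=r+3k.$$
If $r=0$ in case (b), the claim follows from case (a), so assume $r\ge1$. In both cases $q\le2/\delta$. In case (a) we have $k\le p$, and in case (b) we have $q\le p$.

It suffices to show that $rS$ rounds are not enough. Give agent $i$ the matrix $A_i$ for free, so that only calls to $f$ matter. Pad the algorithm to exactly $rS$ rounds with $Q$ calls per agent and round. Order these *slots* by round, then by agent, then by time. *Epoch* $\sigma$ consists of rounds $(\sigma-1)r+1,\dots,\sigma r$.

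*Step 2) Simulated Runs:* A *table* assigns a label to each slot. In epoch $\sigma$, a label $(\sigma,j)$ on a slot of an agent $i\ne j$ is called *foreign*. A table is *valid* if no slot of any epoch $\sigma$ carries a label from a segment after $\sigma$, and in every epoch:

- in case (a), each agent has at most $k-1$ distinct foreign labels;
- in case (b), all agents together have at most $3(k-1)$ distinct foreign labels.

The number of tables does not depend on $d$.

Fix a valid table and a slot of agent $i$ in the $u$-th round of epoch $\sigma$. Let $O$ consist of $i$ and every $j$ for which $(\sigma,j)$ is a foreign label on this slot or an earlier one. In case (a), count only the slots of agent $i$. In case (b), count the slots of all agents. Assign to the slot the set $\mathcal K=\mathcal K(\sigma,\mathcal W)$, where $\mathcal W$ consists of:

- in case (a), the words whose letters after position $(u-1)k$ are distinct and belong to $O$;
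- in case (b), the words with distinct letters, at most $u-1$ of which lie outside $O$.

These families are prefix-closed. Their words have length at most $uk<q$ and $u+3k-3<q$, respectively. For $j\in O$, the map $T_j$ sends each word of $\mathcal W$ into $\mathcal W$ or to zero, because $k\le p$ in case (a) and $q\le p$ in case (b). Hence the slot's label satisfies the hypothesis of Lemma 4.

The sets $\mathcal K$ increase along the slots of each agent. Every set used in one round is also contained in every set used in a later round. In case (a), this is because round $u+1$ includes all words of length at most $uk$. In case (b), the letter $i$ adds at most one to the count of outside letters.

The *simulated run* of the table executes the algorithm with a modified oracle. At each slot, it keeps only the summand of (4) named by the label, if any, and replaces each $H_\iota$ by $H_\iota^{\mathcal K}$. By induction, the query at a slot is a function of the seed, the matrices and $U|_{\mathcal K}$. Treat $\bar x$ as one last query, with $\sigma=S$ and with $\mathcal W$ containing all words of length less than $q$.

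*Step 3) Three Unlikely Events:* For a fixed valid table, we show that each of the following events has probability $o(1)$ in its simulated run as $d\to\infty$.

**(F1)** *For some query, $\zeta(x)$ has a nonnegative coordinate outside $\mathcal K$.*

Condition on the seed, the matrices and $U|_{\mathcal K}$, which fixes the query. Take an orthonormal basis of the orthogonal complement of $\operatorname{span}\mathcal K$ that includes the remaining long coordinates. The image $Ue$ of a basis vector is uniform either on the unused coordinate vectors or on the unit sphere of a subspace of dimension at least $d-\dim\mathcal H$. Thus
$$\mathbb E\langle\rho(x),Ue\rangle^2\le\frac{4R^2}{d-\dim\mathcal H}.$$
With probability $1-O(1/d)$, the vector $U^*\rho(x)$ is therefore at distance less than $\eta$ from $\operatorname{span}\mathcal K$. By (2), the norm bounds every coordinate, so $\zeta(x)$ is negative outside $\mathcal K$. Take a union bound over the slots.

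**(F2)** *A query of some epoch $\sigma$ hits a key $(\sigma',j)$ with $\sigma'>\sigma$.*

Condition on the seed, regular matrices, the Haar part of $U$, and $\pi_1,\dots,\pi_{\sigma'-1}$. The query is then fixed. The columns of $A_j$ are more than $0.9$ apart, so at most one value of $\pi_{\sigma'}$ gives a hit. The probability for each slot and key is at most $1/(d-S)$.

**(F3)** *There are an epoch $\sigma$, a set $J$ of $k$ agents, and a group $I$ disjoint from $J$ with the following property. For each $j\in J$, some slot $\omega_j$ of $I$ in epoch $\sigma$ hits $(\sigma,j)$, and no earlier slot of $I$ has label $(\sigma,j)$. Here $I$ is a single agent in case (a), and $I=[m]\setminus J$ in case (b).*

The number of choices of $\sigma,I,J,(\omega_j)$ does not depend on $d$, so fix one. Condition on the seed, the Haar part of $U$, the indices $\pi_1,\dots,\pi_{\sigma-1}$, the matrices $A_j$ with $j\notin J$, and columns $\pi_1,\dots,\pi_{\sigma-1}$ of the other matrices.

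All agents in $I$ receive the same bits. Let $\beta$ denote the bits received before epoch $\sigma$, and let $\beta'$ denote the $3(r-1)Bd$ bits received in its first $r-1$ rounds. For arbitrary values of $\beta$, $\beta'$ and $\pi_\sigma=l$, we can run the agents of $I$ alone through their queries in epoch $\sigma$. The only remaining randomness in this run lies in the $k$ columns $A_je_l$, $j\in J$. The query at $\omega_j$ depends only on the columns $j'$ with $\omega_{j'}<\omega_j$.

A uniform vector in $\{\pm d^{-1/2}\}^d$ lies in a given ball of radius $\frac12$ with probability at most $e^{-d/8}$. Indeed, any two such vectors in the ball have inner product at least $\frac12$, so Hoeffding's inequality applies. Revealing the columns in slot order, all $k$ hits occur with probability at most $e^{-kd/8}$.

Call an unused index $l$ *bad for $\beta$* if all $k$ hits occur for some $\beta'$. For fixed $\beta$, different indices are bad independently, each with probability at most
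$$2^{3(r-1)Bd}e^{-kd/8}\le e^{-d/8}.$$
For large $d$, the probability that some $\beta$ has at least $\sqrt d$ bad indices is thus at most
$$2^{3rSBd}\big(de^{-d/8}\big)^{\sqrt d}=o(1).$$
Finally, condition on all the matrices as well. The actual string $\beta$ of the simulated run is now determined, while $\pi_\sigma$ is still uniform on the unused indices. Outside the event just bounded, $\pi_\sigma$ is bad with probability at most $\sqrt d/(d-S)$. Hence (F3) has probability $o(1)$.

*Step 4) Coupling with the Real Run:* With probability $1-o(1)$, the matrices are regular and none of (F1)–(F3) occurs for any valid table. Assume this.

We argue by induction over slots $\omega$. Consider the table that records the real hits before $\omega$ and has label $\emptyset$ elsewhere. Suppose it is valid and its simulated run agrees with the real run before $\omega$. Both runs then make the same query at $\omega$. We claim that recording the hit of this query, if there is one, keeps the table valid.

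A hit in a later segment would be (F2). In case (a), a $k$-th distinct foreign label for one agent would give (F3), with $\omega_j$ taken to be that agent's first hit of key $j$. In case (b), suppose there were $3k-2$ distinct foreign labels. For each such $j$, let $\omega_j$ be its first foreign hit, made by an agent $i(j)\ne j$. A loopless graph with out-degree at most one is 3-colorable. Some $k$ of these indices therefore form a set $J$ with $i(J)\cap J=\emptyset$, which again gives (F3).

So the updated table is valid, and its simulated run makes the same queries through $\omega$. Since (F1) fails, Lemma 4 shows that its answer at $\omega$ is the real answer. This completes the induction.

Applying Lemma 4 to the output shows that $b^\emptyset(\bar x)$ vanishes on the last level. Lemma 3 then gives $\|\nabla\ell(\bar x)\|\ge1/16$.

*Step 5) Rescaling:* Let $\gamma=32C_0\sqrt\epsilon$, which is at most one by (1). Replace $f$ by $(\gamma^2/C_0)f(x/\gamma,y/\gamma)$, and keep the homogeneous quadratics $g_i$. An algorithm for the rescaled instance is an algorithm for the original one after a change of variables. Its output therefore has gradient norm at least $\gamma/(16C_0)=2\sqrt\epsilon$ with probability $1-o(1)$.

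By Lemma 2, the initial gap is at most $C\epsilon S(\log m)/\delta\le\Delta$, and the other conditions on $f$ hold. Also $\|\nabla^2g_i\|\le2$ and $\|\nabla^2(g_i-g_j)\|\le6/D\le\delta$, and all these Hessians are constant. Thus Assumptions 1 and 2 hold. Averaging over the random data yields a fixed instance as claimed. ∎

## 5 The RELAY Algorithm

Theorem 1 indicates that an agent holding $k$ current corrections can take about $k$ steps alone. RELAY attains this by letting many agents collect corrections at once. Older corrections are less accurate but more plentiful, and they serve as control variates for newer ones.

### 5.1 Algorithm Description

Define
$$\Phi_i(x,y,v)=\big(\nabla_yg_i,\ \ \nabla^2_{yy}g_i\,v-\nabla_yf_i,\ \ \nabla_xf_i-\nabla^2_{xy}g_i\,v\big).$$
For $\xi=(\xi_1,\xi_2,\xi_3)$, let $\Gamma_i(x;\xi)$ be the unique vector such that
$$\Phi_i(x,y,v)+\xi=(0,0,\Gamma_i(x;\xi))$$
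for some $(y,v)$. Agent $i$ can evaluate it locally. By implicit differentiation, $\Gamma_j(x;0)=\nabla\ell_j(x)$. Let $w_j(x)$ be the corresponding pair $(y,v)$.

The *summary* of agent $j$ at $\hat x$ is $(w_j(\hat x),\nabla\ell_j(\hat x))$. From it, agent $i$ computes the correction
$$\xi_{ij}(\hat x)=(0,0,\nabla\ell_j(\hat x))-\Phi_i(\hat x,w_j(\hat x)).$$

Let $\alpha=c\sqrt\epsilon$ and $T=\lceil\Delta/\alpha^2\rceil$. Let $s=2^{\bar a}$ be the largest power of two not exceeding $\min\{\sqrt{B/\delta},1/\delta\}$, and let $N=\bar a+1$.

The algorithm runs in *phases*, with the agents acting as leader in cyclic order. For each *scale* $a=0,\dots,\bar a$, divide the phases into blocks of length $M_a=2^a\lceil1/(\delta s)\rceil$, with one block starting at phase $0$. The scale-$a$ *anchor* $\hat x_a$ of a block is the point at which the preceding block started.

For the current leader $i$, set
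$$G_{j,a}(x)=\Gamma_i\big(x;\xi_{ij}(\hat x_a)\big),\qquad W_{j,a}=G_{j,a}-G_{j,a+1}\ \ (a<\bar a),\qquad W_{j,\bar a}=G_{j,\bar a}.$$
Let $\widehat W_a^{\,n}(x,\tilde x)$ be the average of $W_{j,a}(\tilde x)-W_{j,a}(x)$ over $n$ fresh, independent, uniform indices $j$.

Number the iterates of a phase $x_0,\dots,x_s$, and let $t_a=2^a\lfloor t/2^a\rfloor$. At step $t<s$, the estimator is
$$u_t=\nabla\ell(x_0)+\sum_{a=0}^{\bar a}\Big[\widehat W_a^{\,N4^a}(x_0,x_{t_a})+\sum_{l=t_a}^{t-1}\widehat W_a^{\,N2^a}(x_l,x_{l+1})\Big].\tag{6}$$
Each sample average is formed when first needed and then reused. All indices are drawn in advance, so each agent knows which summaries it will need.

> **Algorithm 1 (RELAY).** Start at $x=0$. For each phase $\varphi=-M_{\bar a},-M_{\bar a}+1,\dots$:
>
> 1. *Summaries.* Send the current point down a binary tree. Each agent stores its summary at that point. Sum the hypergradients up the tree to the leader.
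> 2. *Collection.* At every scale $a$, each agent fetches a $1/M_a$ fraction, rounded up, of the scale-$a$ summaries that it will use in the next block.
> 3. *Local steps.* If $\varphi\ge0$, the leader takes $s$ steps $x_{t+1}=x_t-\alpha u_t/\|u_t\|$, staying in place if $u_t=0$.
>
> Stop at an iterate chosen uniformly from the first $T$. Send it to all agents, who solve their inner problems there.

### 5.2 Convergence Results of RELAY

**Lemma 5 (Surrogates).** The map $\Gamma_i$ is $C$-Lipschitz in $(x,\xi)$ when $\|\xi_2\|$ is bounded by a constant. The second component of $\xi_{ij}$ is so bounded, and
$$\big\|\Gamma_i(x;\xi_{ij}(\hat x))-\nabla\ell_j(x)\big\|\le C\delta\|x-\hat x\|.$$

**Theorem 2.** Under Assumptions 1 and 2 and condition (1), an $\epsilon$-stationary point can be found with probability at least $0.9$ and bandwidth $B$ in each of the following ways:

a) by RELAY, in $\tilde O\big((\delta+\sqrt{\delta/B})\Delta/\epsilon\big)$ rounds of point-to-point messages;

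b) by a common-message algorithm, in $\tilde O\big(\min\{1,\delta+m\delta/B\}\Delta/\epsilon\big)$ rounds.

The bound $\tilde O((\delta+m\delta/B)\Delta/\epsilon)$ is also attained with point-to-point messages.

**Corollary 3.** The optimal dimension-free round complexity with bandwidth $B$ is
$$\tilde\Theta\Big(\big(\delta+\min\{\sqrt{\delta/B},\,m\delta/B\}\big)\frac\Delta\epsilon\Big).$$
For common-message algorithms with $B=\tilde O(1)$, it is $\tilde\Theta(\min\{1,m\delta\}\Delta/\epsilon)$.

### 5.3 Proof of the Convergence Results

*Step 1) Finite Precision:* All iterates have norm at most $2\alpha T$. By Assumption 1, every summary has norm at most $Z=C(1+\alpha T)$. Using a net of the ball, such a vector can be sent to accuracy $\eta'$ with $O((d_1+d_2)\log(Z/\eta'))$ bits.

Local inner problems can be solved to this accuracy by gradient descent, with a dimension-free number of calls. Use deterministic rounding and solvers with $\eta'=c\alpha^2/(ZmNs)$. These errors change (6) by $O(\alpha)$ and change $\ell$ by $O(\alpha^2)$ at each handover. They are absorbed in the constants below.

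*Step 2) Estimation Error:* Every iterate of a phase is within $4M_as\alpha\le8\cdot2^a\alpha/\delta$ of $\hat x_a$. By Lemma 5, at these iterates,
$$\|G_{j,a}-\nabla\ell_j\|\le C2^a\alpha,\qquad\|W_{j,a}\|\le C2^a\alpha\quad(a<\bar a).$$
Each $W_{j,a}$ is also $C$-Lipschitz.

If the sample averages in (6) are replaced by full averages, the sum telescopes to
$$\nabla\ell(x_0)+\frac1m\sum_j\big(G_{j,0}(x_t)-G_{j,0}(x_0)\big).$$
This is within $C\alpha$ of $\nabla\ell(x_t)$.

The trajectory does not depend on an index before that index is used, so the sampling errors are martingale differences. At scale $a$, the first term in (6) has variance at most $C4^a\alpha^2/(N4^a)$. For $a=\bar a$ it vanishes, because $t_{\bar a}=0$. There are fewer than $2^a$ other terms, each with variance at most $C\alpha^2/(N2^a)$. Summing over the $N$ scales gives
$$\mathbb E\|u_t-\nabla\ell(x_t)\|\le C\alpha.\tag{7}$$

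*Step 3) Descent:* By Lemma 5 with $\xi=0$, the function $\ell$ is $C$-smooth. Hence
$$\ell(x_{t+1})\le\ell(x_t)-\alpha\|\nabla\ell(x_t)\|+2\alpha\|u_t-\nabla\ell(x_t)\|+C\alpha^2.$$
Sum over $T$ steps and apply (7). The random output satisfies
$$\mathbb E\|\nabla\ell\|\le\frac{\Delta}{\alpha T}+C\alpha\le C\alpha.$$
For a small enough constant in $\alpha$, Markov's inequality gives $\|\nabla\ell\|^2\le\epsilon/2$ with probability at least $0.9$. All agents output this same point and solve their inner problems to squared error $\epsilon/(2m)$. The result is $\epsilon$-stationary.

*Step 4) Communication:* One phase uses at most $2Ns2^a$ indices at scale $a$. Scale-$a$ summaries serve the indices of scales $a$ and $a-1$, so the leader needs at most $3Ns2^a$ of them.

If $M_a\le m$, an agent leads at most once per block. Its collection rate is then at most
$$3Ns2^a/M_a\le3N\delta s^2\le3NB$$
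summaries per phase. If $M_a>m$, it needs at most $m<M_a$ distinct summaries per block, so one per phase suffices.

Each agent thus receives $O(N^2B)$ summaries per phase. Including the tree operations, a phase takes $\tilde O(1)$ rounds. There are $O(T/s+1/\delta)$ phases, and $1/\delta=O(\delta\Delta/\epsilon)$ by (1). This proves part (a).

*Step 5) Part (b):* One option is to announce $\nabla\ell$ at every step, which takes $\tilde O(T)$ rounds. The other is to use phases of $\lceil1/\delta\rceil$ steps. At the start $\hat x$ of each phase, deliver all $m$ summaries to agent $1$, by common or point-to-point messages. This takes $\tilde O(1+m/B)$ rounds. Agent $1$ then uses
$$u_t=\frac1m\sum_j\Gamma_1\big(x_t;\xi_{1j}(\hat x)\big).$$
Lemma 5 gives (7), and Step 3 applies. ∎

**Remark 2.** Suppose instead that the agents share one inner problem. That is, they solve the bilevel problem for the averaged pair $(\bar f,\bar g)$, with initial gap at most $\Delta$. This pair satisfies the same regularity conditions and is $\delta$-similar to $(f_1,g_1)$. Its summary at a point takes $\tilde O(1)$ averaging rounds, by gradient descent first on $\bar g$ and then on the strongly convex quadratic that defines $v$. Step 5 with this single summary uses $\tilde O(\delta\Delta/\epsilon)$ common-message rounds at $B=1$. The additional cost in Theorem 1 is therefore caused by keeping the inner problems local.

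## 6 Conclusion

We determined, up to logarithmic factors, how far similarity can reduce the $O(1/\epsilon)$ communication complexity of decentralized bilevel learning. For $m\ge1/\delta$ and a bounded number of vectors per round, exact averaging gains essentially nothing, while peer-to-peer exchange gains a factor $\sqrt\delta$.

The lower bound requires very large dimension, and it uses the fact that the outer function is only assumed to have a Lipschitz gradient, as in [1]. RELAY assumes that any two agents can communicate, and we have not optimized its local computation. The optimal dependence on a sparse topology and the common-message complexity for large $B$ remain open.

## Appendix A: Proofs

**Proof of Lemma 1.** For an ordinary level $a$, the definition of the norms gives
$$\|b_{a-1}\|_{a-1}/\sqrt2\ \le\ \|b_{a-1}\|_a\ \le\ \|b_{a-1}\|_{a-1}.\tag{8}$$
Every term of $V_\emptyset$ has Hessian bounded by $C$ on $\mathcal B$, and every level occurs in a bounded number of terms. Hence $\|\nabla^2V_\emptyset\|\le C$. Also,
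$$0\le V_\emptyset\le C\sum_a\tau_a\le CS(D+qh).$$

Now fix $b\in\mathcal B$ and consider $E_{\sigma,j}\ge0$. Entries with $N_a\ge1$ contribute nothing near $b$. The remaining entries form a final run in the segment, so they and their predecessors have total squared norm at most two. The pairs $(a-1,a)$ are disjoint, and $\|T_j\|\le\sqrt2$.

Put $\chi_a=\langle T_jb_{a-1},b_a\rangle_a$, and let $u$ be a unit vector. By Cauchy–Schwarz, each of
$$\sum_a\chi_a,\qquad\sum_a|\partial_u\chi_a|,\qquad\sum_a|\partial_u^2\chi_a|$$
is at most two, where the sums run over the remaining entries. For these entries, $|\partial_uN_a|\le2$ and $|\partial_u^2N_a|\le2$. The product rule now bounds $E_{\sigma,j}$ and its first two derivatives. This proves (a).

All Gram matrices and all $T_j$ have nonnegative entries, and $\psi'\ge0$. For $v\ge0$, the only negative contribution to $\partial_vV_{\sigma,j}$ is therefore
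$$-\sum_a\psi'(N_a)\,\chi_a\,\partial_vN_a\ \ge\ -2\|\psi'\|_\infty\,\partial_v\|b_{\mathrm{body}(\sigma)}\|^2.$$
It is offset by $\partial_v(V_\emptyset-P)$. This proves (b). ∎

**Proof of Lemma 2.** Take $\Lambda$ to be at least twice the Hessian bound in Lemma 1. The objective in (3) is then strongly concave on $\mathcal B$. Its optimality condition is the fixed-point equation for (5), and that map is a $\frac12$-contraction. Comparing fixed points gives
$$\|b^\iota(x)-b^\iota(\tilde x)\|\le2\|x-\tilde x\|,\qquad\|b^{\sigma,j}-b^\emptyset\|\le\frac2\Lambda\sup_{\mathcal B}\|\nabla E_{\sigma,j}\|.$$
Danskin's theorem gives the formula for $\nabla H_\iota$. This gradient is $C\Lambda$-Lipschitz, because $\|b^\iota\|\le R$.

The difference $H_{\sigma,j}-H_\emptyset$ and its gradient are bounded by universal constants. Locally, at most one summand of (4) is nonzero. The bounds on $\nabla_yf$ and on the Lipschitz constant of $\nabla f$ follow. Since $\|\nabla V_\iota(0)\|=1$, we also have $\|b^\iota(0)\|\le2(\eta\|\mathbf 1\|+1/\Lambda)$, which bounds $\nabla f(0,0)$.

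Taking $b=0$ in (3) gives $H_\iota(0)\le0$. Completing the square and using $\langle\mathbf 1,b\rangle\ge0$ gives
$$H_\iota(x)\ge\tfrac\Lambda2\big(\|x\|^2-\|\rho(x)\|^2\big)-\max_{\mathcal B}V_\iota\ge-CS(D+qh).$$
At each $x$, the value $\ell(x)$ is a convex combination of the values $H_\iota(x)$. This bounds the initial gap. ∎

**Proof of Lemma 3.** Let $G=\frac1m\sum_i\nabla_xf(x,y_i^*(x))$. Since $\|\nabla\ell(x)-G\|\le3C_0/D\le1/16$, it suffices to derive a contradiction from $\|G\|<1/8$.

By (4), $G=\sum_\iota\mu_\iota\nabla H_\iota(x)$ for some probability weights $\mu_\iota$. Put $\bar b=\sum_\iota\mu_\iota b^\iota$ and $b=b^\emptyset$. Then $G=\Lambda(x-\nabla\rho(x)^\top U\bar b)$, which forces $\|x\|<R$. So $\rho$ is the identity near $x$, and $\|x-U\bar b\|\le1/\Lambda$. For large $\Lambda$, Lemma 2 gives
$$\|x-Ub\|<0.1,\qquad\|b^\iota-b\|<0.1\quad\text{for all }\iota.$$

Call level $a$ *full* if $\|b_a\|\ge0.9\tau_a$. Let $v\ge0$ be a unit vector supported on levels that are not full. It is a feasible direction at every $b^\iota$, so optimality gives
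$$\partial_vV_\iota(b^\iota)\le\Lambda\langle b^\iota-\zeta(x),v\rangle\le-\langle\nabla H_\iota(x),Uv\rangle+\tfrac1{16}.$$
Replacing $b^\iota$ by $b$ on the left costs at most $C/\Lambda\le1/16$. Averaging over $\iota$ and using Lemma 1(b), we obtain
$$\partial_vP(b)\le\sum_\iota\mu_\iota\,\partial_vV_\iota(b)<\tfrac14.\tag{9}$$
Every term of $P$ has a nonnegative derivative along $v$. Thus (9) has three consequences.

1. Taking $v$ proportional to $(b_a/\tau_a)_{a\text{ not full}}$, if this vector is nonzero, gives
$$\sum_{a\text{ not full}}\|b_a\|^2/\tau_a^2<1/16^2.$$
2. The first level is full, and the successor of a full level is full unless it is an entry. Otherwise, the term linking the two levels would have derivative at least $0.9/\sqrt2$ by (8), or at least $0.81$ at a segment boundary.
3. If $t_{\sigma+1}$ or a body level of segment $\sigma$ is full, then $t_\sigma$ is full, because $\psi(0.81)=1$.

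Let $a$ be the last full level. By hypothesis it is not the last level of $\mathcal H$. By the second consequence, $a+1$ is an entry of some segment $\sigma$, so $a$ lies in the body of that segment. By the second and third consequences, all ramp levels of segments $1,\dots,\sigma$ are full.

Let $\kappa$ be the long coordinate of one of these segments. For every $\iota$, we have $\partial_\kappa V_\iota(b^\iota)\ge4b^\iota_\kappa/D\ge3$. Also $\zeta(x)_\kappa\ge\bar b_\kappa-2/\Lambda$. The fixed-point equation for (5) gives
$$b^\iota_\kappa\ge\min\{D,\ \bar b_\kappa+1/\Lambda\}.$$
Averaging forces $\bar b_\kappa=D$, and then $b_\kappa=D$.

By the first consequence, the later long coordinates have total norm at most $D/16$. Hence, for every $i$,
$$\|y_i^*(x)-z_{\sigma,i}\|\le\frac3D\Big(\frac D{16}+0.1\Big)\le0.3.$$
The weights are therefore $\mu_{\sigma,i}=1/m$ for $i\in[m]$.

Finally, let $\bar T=\frac1m\sum_jT_j$. Each word admits at least $m/2$ next letters. Level $a$ is a root or has $\theta\le1/m$, while level $a+1$ has $\theta=1$. Thus
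$$\|\bar Tb_a\|_{a+1}^2\ge\frac14\sum_wb_a(w)^2\ge\frac{\|b_a\|^2}8>\frac1{16}.$$
Take $v$ proportional to $\bar Tb_a$ in level $a+1$. By the first consequence, $\psi(N_{a+1})=0$. Lemma 1(b) now gives
$$\frac1m\sum_i\partial_vV_{\sigma,i}(b)\ge\|\bar Tb_a\|_{a+1}>\frac14,$$
contradicting (9). ∎

**Proof of Lemma 4.** We first show that $(\Pi z)_\kappa=0$ whenever $z_\kappa\le0$. On each level, $\Pi$ is the projection onto the nonnegative cone followed by a radial rescaling. The claim is clear for scalar levels.

In a stage level, the cone projection acts separately on each family $\{wj:j\in[m]\}$. Its optimality conditions there are
$$b_\kappa=(z_\kappa+\nu)_+,\qquad\nu=\theta\sum_\kappa(z_\kappa-b_\kappa).$$
Since $z_\kappa-b_\kappa\le-\nu$, we get $\nu\le-\theta m\nu$, so $\nu\le0$. This proves the claim.

Next, let $b\in\mathcal B$ be supported on $\mathcal K$. We show that $\nabla V_\iota(b)\le0$ outside $\mathcal K$. Let $\mathsf G_a$ be the Gram matrix of level $a$. On each family it equals $I+\theta\mathbf 1\mathbf 1^\top$, with inverse $I-\frac{\theta}{1+\theta m}\mathbf 1\mathbf 1^\top$. For $u\ge0$, it follows that
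$$\mathsf G_a^{-1}u\le u,\qquad\text{and}\qquad\mathsf G_{a-1}^{-1}\mathsf G_au\le u\quad\text{if }a\text{ is ordinary}.\tag{10}$$
The contributions to the gradient are as follows.

- Differentiating a squared norm gives a multiple of $b_a$, which vanishes outside $\mathcal K$.
- An ordinary link contributes $b_{a-1}/\tau_{a-1}$ to level $a$ and $\mathsf G_{a-1}^{-1}\mathsf G_ab_a/\tau_{a-1}$ to level $a-1$. The two levels have the same coordinates in $\mathcal K$. By (10), both contributions are nonpositive outside $\mathcal K$.
- For $\sigma'>\sigma$, the remaining derivatives in $t_{\sigma'}$ vanish. Indeed, $b_{\mathrm{end}(\sigma)}=0$, and $b$ vanishes on all later segments.
- An entry $a$ contributes a nonnegative multiple of $T_jb_{a-1}$ to level $a$. This is supported on $\mathcal K$ by hypothesis.
- The same entry contributes a nonnegative multiple of $\mathsf G_{a-1}^{-1}T_j^\top\mathsf G_ab_a$ to level $a-1$. The vector $T_j^\top\mathsf G_ab_a$ is nonnegative, and it is supported on $\mathcal K$ because $\mathcal W$ is prefix-closed. So (10) applies.

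Consequently, the contraction (5) preserves the set of vectors in $\mathcal B$ supported on $\mathcal K$, and its fixed point lies in that set. The hypothesis on $\zeta(x)$ is strict, so the same holds in a neighborhood of $x$. ∎

**Proof of Lemma 5.** By strong convexity, the equation $\nabla_yg_i(x,y)+\xi_1=0$ has a unique solution $y$, which is $C$-Lipschitz in $(x,\xi_1)$. For bounded $\xi_2$, the vector
$$v=(\nabla^2_{yy}g_i)^{-1}(\nabla_yf_i-\xi_2)$$
is bounded and $C$-Lipschitz in $(x,\xi)$. Hence $\Gamma_i=\nabla_xf_i-\nabla^2_{xy}g_i\,v+\xi_3$ is $C$-Lipschitz. In particular, $w_j$ is $C$-Lipschitz and its $v$-component is bounded.

By definition, $\xi_{ij}(x)=(\Phi_j-\Phi_i)(x,w_j(x))$. Its second component is bounded by Assumption 1, and it is $C\delta$-Lipschitz by Assumption 2. Moreover,
$$\Phi_i(x,w_j(x))+\xi_{ij}(x)=(0,0,\nabla\ell_j(x)),$$
so $\Gamma_i(x;\xi_{ij}(x))=\nabla\ell_j(x)$. Replacing $\xi_{ij}(x)$ by $\xi_{ij}(\hat x)$ changes this value by at most $C\delta\|x-\hat x\|$. ∎
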